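\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumptions}[Theorem]{Assumptions}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\RR}{\mathbb R}
\newcommand{\GG}{\mathbb G}
\newcommand{\VV}{\mathsf V}
\newcommand{\XX}{\mathcal X^2}
\newcommand{\EE}{\mathcal E}
\newcommand{\HH}{\mathcal H}
\newcommand{\PP}{\mathcal P}
\newcommand{\TT}{\mathcal T}
\newcommand{\JJ}{\mathcal J}
\newcommand{\DD}{\mathcal D}
\newcommand{\bX}{\mathbf X}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\eps}{\varepsilon}

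\begin{document}
\title{A H\"ormander-type criterion and exponential mixing for analytic reaction-diffusion equations on equilateral networks with vertex noise and delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a reaction-diffusion equation on a finite, simple, connected network with unit edges. The vertex conditions are dynamic and time-delayed, and additive Brownian noise acts only at some vertices. All edges carry the same reaction, a linear function plus a non-constant analytic saturating term. The noise-free vertices share a delay kernel of Gevrey order less than two. We prove that the Malliavin derivative of the solution almost surely has dense range, for every initial state, if and only if the network has no non-trivial equitable partition. If in addition the linear part is stable, the process is exponentially mixing. Thus one noisy vertex suffices on almost every graph, although the linear equation is degenerate on every graph with a cycle, even when all vertices are noisy.
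\end{abstract}

\section{Introduction}

Diffusion equations on networks are often forced only at the junctions, as in models of neurons with random input at the soma or at the synapses. Semigroup methods give a satisfactory existence theory for such problems, see, e.g., \cite{BMZ,KS,MR}. Cordoni and Di Persio \cite{CDP} extended it to dynamic vertex conditions with time delay. Their concluding example is a heat equation in which control and noise act at the vertices alone. It is then natural to ask whether such a noise is felt by the whole network, and whether it makes the network forget its initial state.

The available answers concern mainly trees. For the linear equation with Kirchhoff noise, Fkirine, Kov\'acs and Sikolya \cite{FKS} prove the strong Feller property when all leaves but one are noisy. For trees with space-time white noise on some of the edges, Cui, Dang, Hong and Wang \cite{CDHW} study the strong Feller property, and obtain exponential ergodicity when the Lipschitz constant of the reaction is small. On an interval, Liu, Xiang and Zhang \cite{LXZ} prove mixing for the Allen--Cahn equation with sufficiently many localised Brownian motions.

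Cycles are a real obstruction for the linear theory. The function equal to $\sin 2\pi x$ on the edges of a cycle, and to zero elsewhere, is an eigenfunction which no vertex can excite. Nor does the hypoelliptic theory of Hairer and Mattingly \cite{HM06,HM11} apply directly. A vertex is not a direction in the domain of the Laplacian, so the usual Lie brackets are not available.

In the present work we show that a non-linear reaction removes every obstruction except a combinatorial one. We consider simple connected graphs with unit edges and a common analytic reaction, such as $-\kappa u+\beta\tanh u$. The noise is additive. The delay is arbitrary at the noisy vertices, and has a common Gevrey kernel at the others, see Assumptions \ref{A:1}. We call the network \emph{rigid} if it has no non-trivial equitable partition, that is, if colour refinement tells all its vertices apart. Theorem \ref{T:main} states that rigidity is equivalent to the almost sure density of the range of the Malliavin derivative, for every initial state. It is also equivalent to the existence of densities for all finite-dimensional marginals. Theorem \ref{T:mix} states that a rigid network with stable linear part is exponentially mixing, with no smallness condition on the reaction. Cubic reactions and point delays at noise-free vertices are not covered, and we do not claim that rigidity is necessary for mixing.

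The main idea is the following. Suppose that the adjoint equation has a solution which is invisible at the noisy vertices. On its support, this solution and the state together solve a closed forward-backward system. The non-linearity turns the balance of fluxes at the boundary of the support into an \emph{elliptic} boundary condition. The state is therefore Gevrey of order less than two in time, which we show to be almost surely false at every vertex. Ellipticity requires different edges to carry different solutions, and this is where rigidity enters.

Several ingredients have well-known antecedents. Equitable partitions produce synchrony and obstruct controllability in finite-dimensional networks \cite{RJME,SGP}. That a non-linearity can restore controllability is a classical theme, see, e.g., \cite{CG}, and it is used in \cite{CE} to separate the neighbours of an oscillator. Gaining regularity from an overdetermined boundary condition is the method of \cite{KNS}, which we implement through the parameter trick of \cite{Ang,EPS}. The extra smoothness of quotients of solutions is a form of the higher order boundary Harnack principle \cite{DS}. The passage to mixing follows \cite{HM06,HMS}; for bounded noises, dense range is used in this way in \cite{KuNS}.

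Sec.~\ref{S:2} fixes the setting. Sec.~\ref{S:3} computes how the fluxes at a vertex depend on the vertex value, which replaces the computation of brackets. Sec.~\ref{S:4} studies the linearised problem and identifies synchronous vertices. Sec.~\ref{S:5} treats the adjoint problem and proves the criterion, and Sec.~\ref{S:6} applies it to mixing.

\section{General framework}\label{S:2}

Let $\GG$ be a finite connected graph with vertex set $\VV$, with at least one edge and without loops or multiple edges. Every edge is a copy of $[0,1]$ and may be given either orientation. We write $u_e$ for the restriction of $u$ to the oriented edge $e$. A prime on a function of $(t,x)$ denotes $\partial_x$.

We fix a non-empty set $S\subset\VV$ of \emph{noisy} vertices and call the other vertices \emph{silent}. Let $\sigma_v>0$ for $v\in S$ and $\sigma_v=0$ otherwise, let $(W^v)_{v\in S}$ be independent Brownian motions, and let $r>0$. The problem is
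\begin{equation}\label{E:sys}
\begin{cases}
\partial_t u_e=u_e''+f(u_e), & x\in(0,1),\\[.5ex]
u_e(t,0)=d^v(t), & e\text{ starting at }v,\\[.5ex]
\dot d^v=\sum_{e\text{ starting at }v}u_e'(t,0)+b_vd^v+g^v+\sigma_v\dot W^v, & v\in\VV,\\[.5ex]
g^v(t)=\int_{-r}^0d^v(t+\theta)\,\mu_v(d\theta), & v\in\VV .
\end{cases}
\end{equation}
A function is \emph{Gevrey of order $\nu$} if locally its $n$-th derivatives are bounded by $C^{n+1}n!^\nu$. The following assumptions are in force throughout.

\begin{Assumptions}\label{A:1}
\begin{description}
\item[(i)] $f(y)=-\kappa y+f_0(y)$ with $\kappa\in\RR$. The function $f_0$ is non-constant, real on $\RR$, and holomorphic in a strip around $\RR$, in which $|f_0'(y)|\le C(1+|y|)^{-2}$.
\item[(ii)] The $b_v$ are real numbers. For $v\in S$, $\mu_v$ is any finite signed measure. For all $v\notin S$, $\mu_v(d\theta)=\mathsf m(\theta)d\theta$, where $\mathsf m$ is Gevrey of order $\nu\in(1,2)$ on $\RR$ and is supported in $[-r,0]$. The case $\mathsf m=0$ is allowed.
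\end{description}
\end{Assumptions}

For instance, $f_0$ may be a non-zero multiple of $\tanh$ or $\arctan$, or any non-constant rational function bounded on $\RR$. Note that $f''$ and $f'''$ do not vanish identically.

\begin{Definition}
A partition of $\VV$ is \emph{equitable} if every noisy vertex forms a class by itself, $b_v$ is constant on each class, and two vertices of the same class have the same number of neighbours in every class. The network is \emph{rigid} if its only equitable partition is the one into single vertices.
\end{Definition}

On $\XX:=L^2(\GG)\times\RR^\VV$, let $A$ be the non-positive self-adjoint operator associated with the form $\int_\GG|u'|^2$. The form domain $H^1(\GG)$ consists of continuous functions, each paired with its vertex values. Thus $Au=(u'',(\sum_e u_e'(0))_v)$. The semigroup $e^{tA}$ is positive and contractive in the supremum norm, see \cite{MR}. The state $\bX(t):=(u(t),d(t+\cdot))$ takes values in
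\[
\EE:=\{(u,\eta)\in C(\GG)\times C([-r,0];\RR^\VV):\ \eta(0)=u|_\VV\}.
\]
We realise the Wiener measure on the closure $\Omega$, in $C^{1/3}([0,T];\RR^S)$, of the smooth paths starting at $0$. We denote by $\HH$ the functions on a rectangle which are $\frac14$-H\"older in $t$ and $\frac12$-H\"older in $x$. We denote by $\HH^2$ those $y$ for which $y,y',y'',\partial_ty\in\HH$. Local $L^p$ and Schauder estimates and maximal regularity, see \cite{LSU,Lun}, are used freely.

\begin{Proposition}\label{P:wp}
For every initial state $\bx\in\EE$ and every $W\in\Omega$, problem \eqref{E:sys} has a unique mild solution $u\in C([0,T]\times\GG)$. The map $(\bx,W)\mapsto u$ is globally Lipschitz and real analytic. On compact subintervals of $(0,T]$ we have $d^v\in C^{1/3}$ and $u_e\in\HH$, uniformly for bounded $(\bx,W)$. At silent vertices the equation holds classically for $t>0$.
\end{Proposition}
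\begin{proof}
The mild equation is
\[
u(t)=e^{tA}u(0)+\int_0^te^{(t-s)A}\big(f(u),(b_vd^v+g^v)_v\big)(s)\,ds+Z(t),
\]
where $Z(t)=e^{tA}\sigma W(t)+\int_0^tAe^{(t-s)A}\sigma(W(s)-W(t))\,ds$. For $t\le T$ we have $\|Ae^{tA}\|_{\XX\to C(\GG)}\le Ct^{-5/4}$. Hence $W\mapsto Z$ is bounded from $\Omega$ to $C([0,T]\times\GG)$, and by maximal H\"older regularity also to $C^{1/3}([0,T];\XX)$.

Picard iteration, Gronwall's lemma and the analytic implicit function theorem give the first two claims. The vertex values are components in $\XX$, so they are locally $C^{1/3}$. Boundary estimates on each edge then give $u_e\in\HH$. Finally, a cut-off of $u$ near a silent vertex solves $\partial_ty=Ay+k$ with $k$ H\"older continuous in time, so it is a classical solution.
\end{proof}

We shall use the following unique continuation property, see \cite{SS}.
\begin{description}
\item[(UC)] Let $J$ be an interval and let $\pm\partial_ty=y''+Qy$ on $J\times(0,1)$, with $Q$ bounded. If $y=y'=0$ on $J\times\{0\}$, then $y=0$.
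\end{description}

\begin{Lemma}\label{L:ind}
The functions $y\mapsto f'''(Ny+a)$, with $N>0$ and $a\in\RR$, are linearly independent.
\end{Lemma}
\begin{proof}
The Fourier transform $G$ of $f'''$ is continuous, non-zero and $O(e^{-c|\omega|})$. Transform a non-trivial relation and isolate the terms with the largest $N$. After rescaling $\omega$ we get
\[
|P(\omega)G(\omega)|\le C\max_{\theta\in\Theta}|G(\theta\omega)|,
\]
where $P\ne0$ is a sum of $k$ exponentials with real frequencies and $\Theta\subset(1,\infty)$ is finite. If $\Theta$ is empty, then $G=0$, which is false.

Otherwise, note that $\sum_{i<k}|P^{(i)}|$ is bounded below and all derivatives of $P$ are bounded. So $\{|P|<\eps\}$ has measure at most $C\eps^{1/k}$ in each unit interval. The number of products of at most $n$ elements of $\Theta$ is polynomial in $n$. By the Borel--Cantelli lemma, for almost every $\omega$ we have $|P(\theta\omega)|\ge c_\omega e^{-n}$ for all $n$ and all such products $\theta$. Iterating $n$ times gives $|G(\omega)|\le C_\omega^ne^{n^2}\exp(-c(\min\Theta)^n|\omega|)\to0$. Again $G=0$, a contradiction.
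\end{proof}

\section{On the fluxes at a vertex}\label{S:3}

This section is deterministic and local near a point $(t_0,0)$, and the rectangle around this point is shrunk when needed. Fix a real $\chi\in C_c^\infty(\RR)$. For small complex $\eps$ put $\tau_\eps(t)=t+\eps\chi(t)$ and $\gamma=\partial_t\tau_\eps$.

A \emph{family} in a function space is a bounded holomorphic map into that space. It is defined for $\xi$ in a small ball around $0$ of a complex Banach space, and $\eps$ is one of the coordinates of $\xi$. By Cauchy's formula, a family of continuous functions which is bounded in a H\"older space is a family in that space. Coefficients and non-vanishing conditions are evaluated at $\xi=0$. The radius of the ball may depend on $\chi$, but the rectangle does not.

Let $u_1,\dots,u_q$ be families in $\HH$, real at $\xi=0$. When they occur, $\phi_1,\dots,\phi_q$ are families of continuous functions. We suppose that
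\begin{equation}\label{E:loc}
\partial_tu_j=\gamma\,(u_j''+f(u_j)),\quad u_j(\cdot,0)=d,\qquad
-\partial_t\phi_j=\gamma\,(\phi_j''+f'(u_j)\phi_j),\quad\phi_j(\cdot,0)=0 .
\end{equation}
By Schauder estimates, $u_j-u_1$ and $\phi_j$ are families in $\HH^2$, so we may set
\[
a_j:=(u_j-u_1)'(\cdot,0),\qquad p_j:=\phi_j'(\cdot,0).
\]

Let $D_i$ be the derivatives at $\xi=0$ along a bounded sequence of directions with no $\eps$-component. We say that the sequence \emph{concentrates} if $D_iu_j$ and $D_i\phi_j$ tend to $0$ uniformly, and the supports of $\eta_i:=D_id$ shrink to $t_0$. If $y$ is a family in a H\"older space and $D_iy\to0$ pointwise, then $D_iy\to0$ in every H\"older space of lower order, by compactness.

Finally, put $\beta_k=(2k-1)/4$, and let $K_k^\pm$ be the Fourier multiplier in $t$ with symbol
\[
i\omega\,k!\,\big(\sqrt{i\omega}+\sqrt{\pm i\omega}\big)^{-k-1}.
\]

\begin{Lemma}\label{L:flux}
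Let $k\in\{1,2\}$, and let $y,c,H$ be families in $\HH^2$, $C^1$ and $\HH$, respectively, such that
\[
\pm\partial_ty=\gamma\,\big(y''+x^kc(t)f^{(k)}(u_1)+x^{k+1}H\big),\qquad y(\cdot,0)=0 .
\]
Then $y'(\cdot,0)$ is a family in $C^{1+\beta_k}$. Along a concentrating sequence for which $D_iy,D_ic,D_iH\to0$ uniformly,
\[
\partial_tD_iy'(\cdot,0)-c(t_0)f^{(k+1)}(d(t_0))\,K_k^\pm\eta_i\to0\quad\text{in }C^{\beta_k}.
\]
\end{Lemma}
\begin{proof}
Let $\mathsf k(t,x)=(4\pi t^3)^{-1/2}xe^{-x^2/4t}$ and
\[
\PP_\eps^+\eta(t,x):=\int_{-\infty}^t\mathsf k(\tau_\eps(t)-\tau_\eps(s),x)\,\gamma(s)\eta(s)\,ds .
\]
Let $\PP^-_\eps$ be the analogous operator for the backward equation. The kernel has integral $1$. It satisfies the usual Gaussian bounds, because $\tau_\eps(t)-\tau_\eps(s)=(t-s)(1+O(\eps))$. Subtracting $\eta(t)$ under the integral, we find for $\|\eta\|_{C^{1/4}}\le1$, $x\le1$ and $n=1,2$ that
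\begin{equation}\label{E:P}
|\PP^\pm_\eps\eta-\eta|\le Cx^{1/2},\qquad|\partial_x\PP^\pm_\eps\eta|\le Cx^{-1/2},\qquad|\partial_t^n\PP^\pm_\eps\eta|\le Cx^{1/2-2n}.
\end{equation}
In particular $\PP_\eps^\pm$ maps $C^{1/4}$ to $\HH$. Put
\[
|G|_*:=\sup_x\|G(\cdot,x)\|_{C^{1/4}},\qquad \TT_kG(t):=\int_0^1x^k\,\PP_\eps^\pm[G(\cdot,x)](t,x)\,dx .
\]
For real $k\in(\frac12,\frac52)$ we have $\int_0^1x^k\min(x^{-3/2},|t|x^{-7/2})\,dx\le C|t|^{\beta_k}$. So \eqref{E:P} gives $\|\TT_kG\|_{C^{1+\beta_k}}\le C|G|_*$.

Let $\zeta$ be a cut-off equal to $1$ near $(t_0,0)$. Duhamel's formula for $\zeta y$ on the half-line holds for real $\eps$ by a change of time, and for complex $\eps$ by holomorphy. Near $t_0$ it gives
\[
y'(\cdot,0)=\TT_k\big[\zeta cf^{(k)}(u_1)\big]+\TT_{k+1/4}\big[\zeta x^{3/4}H\big]+\text{a family in }C^3 .
\]
The last term comes from the derivatives of $\zeta$, which vanish near $(t_0,0)$. This proves the first claim. The last two terms are families in a H\"older space of order greater than $1+\beta_k$, so their derivatives $D_i$ tend to $0$ in $C^{1+\beta_k}$.

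In the first term, $D_ic\to0$ in $C^{1/4}$. The function $D_iu_1-\PP_0^+\eta_i$ vanishes at $x=0$, tends to $0$ uniformly, and solves the heat equation with a source tending to $0$ uniformly. Hence it tends to $0$ in $\HH$.

Next, $\PP_0^+\eta_i$ is bounded in $|\cdot|_*$. It tends to $0$ uniformly, and so does its time derivative away from $(t_0,0)$. Therefore $|w\,\PP_0^+\eta_i|_*\to0$ for every $w\in\HH$ vanishing at $(t_0,0)$. We may thus replace the coefficient $\zeta cf^{(k+1)}(u_1)$ by its value at $(t_0,0)$.

It remains to identify $\partial_t\TT_k\PP_0^+$. Its symbol is $i\omega\int_0^1x^ke^{-x(\sqrt{i\omega}+\sqrt{\pm i\omega})}dx$. Extending the integral to infinity gives $K_k^\pm$. This changes the image of $\eta_i$ by at most $C\|\eta_i\|_{L^1}\int_1^\infty x^{k-4}dx\to0$ in $C^1$.
\end{proof}

\begin{Proposition}\label{P:br}
\begin{description}
\item[(i)] The sum $F=\sum_jp_j$ is a family in $C^{5/4}$. Along concentrating sequences,
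\[
\partial_tD_iF-\big(Ff''(d)\big)(t_0)\,K_1^-\eta_i\to0\quad\text{in }C^{1/4}.
\]
\item[(ii)] Let $a_2(t_0)\neq0$. Either let $p_1(t_0)\ne0$, $m_j=p_j/p_1$ and $\iota=1$, or let the $m_j$ be constants and $\iota=0$. Then $F_n:=\sum_jm_j(a_j/a_2)^n$, $n\geq 0$, is a family in $C^{7/4}$. If $F_n(t_0)=0$, then along concentrating sequences
\[
\partial_tD_iF_n-\big(a_2f'''(d)F_{n+1}\big)(t_0)\,\big(\iota K_2^-+\tfrac n2K_2^+\big)\eta_i\to0\quad\text{in }C^{3/4}.
\]
\end{description}
\end{Proposition}
\begin{proof}
Let $y$ solve $\pm\partial_ty=\gamma(y''+Qy)$ with $y(\cdot,0)=0$ and $Q\in\HH$. Then $Y=y/x$ and $Y'$ are bounded, and $Y$ is a radial weak solution of $\pm\partial_tY=\gamma(\Delta Y+QY)$ in a ball of $\RR^3$. Interior Schauder estimates give $Y\in\HH^2$. They also give $Y'/x\in\HH$, since this is an entry of the Hessian.

In particular $\phi_j\in xp_j+x^2\HH$ and $u_j-u_1\in xa_j+x^2\HH$. So Lemma \ref{L:flux} applies to $\phi_j$ with $k=1$ and $c=p_j$, which proves (i).

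Now let $\tilde y$ be a second such solution, with potential $\tilde Q$, and suppose that $y'(t_0,0)\ne0$. The quotient $R=\tilde y/y$ has the same regularity as $Y$, and
\[
\pm\partial_t(xR)=\gamma\Big((xR)''+x(\tilde Q-Q)R+2x^3\,\frac{(Y'/x)(R'/x)}{Y}\Big),\qquad (xR)'(\cdot,0)=R(\cdot,0).
\]
For $R=\phi_j/\phi_1$ we have $\tilde Q-Q\in xa_jf''(u_1)+x^2\HH$. So Lemma \ref{L:flux} applies to $xR$ with the sign $-$, $k=2$ and $c=a_jm_j$.

The potential for $u_j-u_1$ is $\int_0^1f'(u_1+\theta(u_j-u_1))\,d\theta$. For $R=(u_j-u_1)/(u_2-u_1)$ we thus have $\tilde Q-Q\in\frac12x(a_j-a_2)f''(u_1)+x^2\HH$. So the lemma applies with the sign $+$, $k=2$ and $c=\frac12(a_j-a_2)a_j/a_2$.

In each case $D_iy,D_ic,D_iH\to0$, because $D_i(u_j-u_1)$ and $D_i\phi_j$ tend to $0$ together with their $x$-derivatives. We now apply the product rule to $F_n$ and freeze the coefficients at $t_0$, as in the previous proof. The coefficient of $f'''(d)K_2^-\eta_i$ is $\iota a_2F_{n+1}$. That of $f'''(d)K_2^+\eta_i$ is $\frac n2a_2(F_{n+1}-F_n)$.
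\end{proof}

Let $E_\delta$ be the space of $C^{1/4}$ functions supported in $I_\delta=[t_0-\delta,t_0+\delta]$, normed by the H\"older seminorm.

\begin{Lemma}\label{L:inv}
Let either $k=1$ and $K=K_1^-$, or $k=2$ and $K=K_2^-+\frac n2K_2^+$ with $n\ge0$. Let $J$ be an interval around $t_0$. There are uniformly bounded operators $L_\delta:C^{\beta_k}(J)\to E_\delta$ such that $\|L_\delta K-\mathrm{Id}\|_{E_\delta\to E_\delta}\to0$ as $\delta\to0$.
\end{Lemma}
\begin{proof}
The operator $K_1^-$ is a non-zero multiple of the Hilbert transform, and so is its inverse $B$. For $k=2$ the symbol of $K$ is $2i\omega\big[(2|\omega|)^{-3/2}+\frac n2(2\sqrt{i\omega})^{-3}\big]$. It does not vanish for $\omega\neq0$, since $(\sqrt{i\omega})^{-3}$ is not real. Its reciprocal is homogeneous of degree $\frac12$, so the inverse $B$ is a combination of the left and right half-derivatives. In both cases $B$ maps compactly supported $C^{\beta_k}$ functions boundedly into $C^{1/4}$, see \cite{SKM}.

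Let $\zeta\in C_c^\infty(J)$ equal $1$ near $t_0$. Define $L_\delta G$ by restricting $B(\zeta G)$ to $I_\delta$ and subtracting the affine interpolant of its end values. For $\eta\in E_\delta$ we have $\eta-B(\zeta K\eta)=B((1-\zeta)K\eta)$. This is $O(\|\eta\|_{L^1})$ in $C^1(I_\delta)$, because both kernels are smooth and homogeneous away from the origin.
\end{proof}

\section{The linearised problem}\label{S:4}

Fix $\bx\in\EE$, $o\in S$ and $s\in(0,T)$. Let $h$ be the path whose $o$-component is $(t-s)_+/\sigma_o$ and whose other components vanish. Let $z$ be the derivative $\partial_hu$ of $W\mapsto u$ in the direction $h$, or a difference quotient in this direction.

Then $z$ vanishes up to time $s$. Afterwards it solves \eqref{E:sys} with a unit source at $o$ in place of the noise, and with $Qz$ in place of $f(u)$. Here $Q$ is continuous, $|Q|\le L:=\sup_\RR|f'|$ and $Q(s)=f'(u(s))$. For a fixed $s'>s$ we write
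\[
\hat z:=\int_s^{s'}e^{-\lambda^2(t-s)}z(t)\,dt,\qquad\varrho_\ell:=\lambda^{-4}(2e^{-\lambda}/\lambda)^\ell,\qquad\lambda\to+\infty .
\]
Changing $s'$ or dropping boundary terms at $s'$ causes errors $O(e^{-c\lambda^2})$, which are negligible below.

\begin{Lemma}\label{L:lap}
If $v$ is at distance $\ell$ from $o$, then
\begin{equation}\label{E:lap}
\hat z(v)=\varrho_\ell\sum_{\mathfrak p}\Big[1+\frac1\lambda\Big(\frac12\int_{\mathfrak p}f'(u(s))\,dx-\sum_{w\in\mathfrak p}\deg w\Big)+o(\lambda^{-1})\Big],
\end{equation}
where $\mathfrak p$ runs over the shortest paths from $o$ to $v$. On an edge from $v$ to $w$,
\begin{equation}\label{E:edge}
\hat z(x)=(1+O(\lambda^{-1}))\,\frac{\hat z(v)\sinh\lambda(1-x)+\hat z(w)\sinh\lambda x}{\sinh\lambda}.
\end{equation}
Moreover $|z|\le\bar z$, where $\bar z$ is non-decreasing in time and $\hat{\bar z}=(1+O(\lambda^{-1}))\hat z$. For continuous $c$ we have $\widehat{cz}=(c(s,\cdot)+o(1))\hat z$. All estimates are uniform on $\GG$.
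\end{Lemma}
\begin{proof}
Consider first a continuous function $U$ on $\GG$ such that
\[
U''=(\lambda^2-Q_\lambda)U,\qquad(\lambda^2+O(1))\,U(v)=\sum_eU_e'(0)+\lambda^{-2}\mathbf 1_{v=o},
\]
with $Q_\lambda$ uniformly bounded. On an edge from $v$ to $w$, variation of constants gives
\begin{equation}\label{E:dn}
U_e'(0)=-(\lambda+O(\lambda^{-1}))\,U(v)+2\lambda e^{-\lambda}\Big(1+\frac1{2\lambda}\int_eQ_\lambda+O(\lambda^{-2})\Big)U(w).
\end{equation}
We insert this in the vertex equations and solve them by a Neumann series, which is a sum over walks from $o$. Walks that are not shortest contribute a relative error $O(e^{-\lambda})$. This gives \eqref{E:lap} for $U$, with $Q_\lambda$ in place of $f'(u(s))$. Comparison with constant potentials gives \eqref{E:edge} for $U$.

Let $z^0$ be the solution with $(Q,b_v,\mu_v)$ replaced by zero. Let $\bar z$ be the solution with $(Q,b_v,\mu_v)$ replaced by $(L,|b_v|,|\mu_v|)$. Since $e^{tA}$ is positive, the Dyson--Phillips series shows that $z^0\ge0$, that $|z-z^0|\le\bar z-z^0$, and that $\bar z$ is non-decreasing.

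The first paragraph applies to the transforms of $z^0$ and $\bar z$, so their ratio is $1+O(\lambda^{-1})$. Hence $\hat z$ is positive and $\hat{\bar z}=(1+O(\lambda^{-1}))\hat z$. The claim on $\widehat{cz}$ follows, because $s'$ may be taken arbitrarily close to $s$. Finally, the first paragraph applies to $\hat z$ itself, with $Q_\lambda=\widehat{Qz}/\hat z\to f'(u(s))$.
\end{proof}

\begin{Proposition}\label{P:gev}
Almost surely, no $d^v$ is Gevrey of order $\nu$ on any subinterval of $(0,T)$.
\end{Proposition}
\begin{proof}
Fix $v$ and a rational $s$, and let $\mathcal B$ be the Borel set of paths for which $d^v$ is Gevrey of order $\nu$ near $s$. Suppose that a line $W+\RR h$ contains two points of $\mathcal B$. The corresponding difference quotient $z(\cdot,v)$ is Gevrey near $s$ and vanishes before $s$. By Taylor's formula, $|\hat z(v)|\le C^{n+1}n!^\nu\lambda^{-2n}$ for all $n$, so $|\hat z(v)|\le C\exp(-c\lambda^{2/\nu})$. Since $\nu<2$, this contradicts \eqref{E:lap}.

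Thus each such line meets $\mathcal B$ at most once. As $h$ is a Cameron--Martin direction, $\mathcal B$ is a null set.
\end{proof}

\subsection{Synchronous vertices}

Given an open interval $I\subset(0,T)$, call two vertices, or two oriented edges, \emph{equivalent} if $u$ coincides on them for all $(W,t)\in\Omega\times I$. Shrinking $I$ can only add equivalent pairs. Hence every interval contains a \emph{stable} one, for which further shrinking adds none.

\begin{Proposition}\label{P:sync}
For a stable interval, the classes of vertices form an equitable partition. If the network is rigid, then almost surely no two of the $d^v$ agree on a subinterval of $(0,T)$.
\end{Proposition}
\begin{proof}
The second claim follows from the first, applied inside rational intervals. Indeed, an analytic function on $\Omega$ which vanishes with positive probability vanishes identically.

We write $\equiv$ for equality on $\Omega\times I$. Such identities may be differentiated in the direction $h$, for every $s\in I$; from now on $z=\partial_hu$. By \eqref{E:lap}, equivalent vertices have the same distance from each noisy vertex. So each noisy vertex forms a class by itself.

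Fix $o\in S$ and call the distance from $o$ the \emph{level}. By \eqref{E:lap}, the number $N_C$ of shortest paths from $o$ to a vertex depends only on its class $C$. An oriented edge is \emph{outgoing} if the level does not decrease along it.

There is a dense open set $\mathcal O\subset\Omega\times I$ on which the following hold:
\begin{itemize}
\item inequivalent vertices have different values;
\item $f''(d^v)f'''(d^v)\ne0$ for all $v$;
\item $(u_e-u_{e'})'(\cdot,0)\ne0$ for inequivalent edges $e,e'$ starting in the same class.
\end{itemize}
To see this, note that if one of these functions vanished on an open set, then by analyticity it would vanish on $\Omega\times I'$ for some subinterval $I'$. This contradicts stability in the first case, \eqref{E:lap} in the second, and stability together with (UC) in the third.

Let $u_1,\dots,u_q$ be the solutions on pairwise inequivalent outgoing edges starting in a class $C$ of level $\ell$. Let $d=d^C$ be their common value at $x=0$, let $a_j$ be as in Sec.~\ref{S:3}, and put $z_j=\partial_hu_j$. Then $y=z_j-z_1$ solves
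\[
\partial_ty=y''+f'(u_j)y+xc\,z_1,\qquad y(\cdot,0)=0,
\]
where $c$ is continuous and $c(\cdot,0)=a_jf''(d)$. We compare $\pm y$ with the solution that has potential $L$, source $Cx\bar z_1$, and boundary values $0$ and $\bar z_j+\bar z_1$. By \eqref{E:edge}, the transform of this source is at most $C\varrho_\ell(xe^{-\lambda x}+e^{-\lambda(1-x)})$. This gives
\begin{equation}\label{E:diff}
\int_0^{1/2}\widehat{|z_j-z_1|}\,dx=O(\lambda^{-4}\varrho_\ell),\qquad\widehat{|\partial_ha_j|}=O(\lambda^{-2}\varrho_\ell).
\end{equation}
Testing the transformed equation for $y$ against $\sinh\lambda(1-x)/\sinh\lambda$ then gives
\begin{equation}\label{E:da}
\widehat{\partial_ha_j}=\tfrac14\lambda^{-2}\varrho_\ell\,\big(N_C\,a_j(s)f''(d(s))+o(1)\big).
\end{equation}

\emph{Step 1. If constants $m_j$ satisfy $\sum m_j=0$ and $\sum m_ja_j\equiv0$, then all $m_j$ vanish.}
We may assume $q\ge2$. By Vandermonde's determinant, it suffices to show that $\sum m_ja_j^n\equiv0$ for every $n\ge1$. Suppose that this holds for $n$, and fails for $n+1$ at a point $(W,s)\in\mathcal O$.

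Take $t_0=s$ and $\chi=0$. We embed the $u_j$ in families by solving the equation on $[0,\frac12]$ with perturbed Dirichlet data. The perturbations lie in $E_\delta$, and the one at $x=0$ is common to all $j$. Let $[\cdot]_t$ be the $C^{1/4}$ seminorm on $[s,t]$. We claim that, for $t$ close to $s$,
\begin{equation}\label{E:claim}
[z_1(\cdot,0)]_t\le\sum_j[z_j(\cdot,\tfrac12)]_t .
\end{equation}

Suppose that this fails along $t_i\downarrow s$. Restrict the traces of the $z_j$ to $[s,t_i]$, reflect them evenly about $t_i$, and divide by the left-hand side. The resulting directions concentrate, by the maximum principle, and $[\eta_i]_{t_i}=1$. Up to time $t_i$, the $D_iu_j$ are the normalised $z_j$, so $D_iF_n=0$ there. Proposition \ref{P:br}(ii) with $\iota=0$ gives $K_2^+\eta_i\to0$ in $C^{3/4}((-\infty,t_i])$. But $4K_2^+$ is the Riemann--Liouville half-integral, whose inverse is causal and bounded from $C^{3/4}$ to $C^{1/4}$. So $[\eta_i]_{t_i}\to0$, a contradiction.

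By \eqref{E:claim}, interior estimates, the monotonicity of $\bar z$ and \eqref{E:edge},
\[
|z_1(t,0)|\le C\max_j\sup_{1/4\le x\le3/4}\bar z_j(t,x)\le C\lambda^2e^{\lambda^2(t-s)}e^{-\lambda/4}\varrho_\ell .
\]
Hence $\hat z_1(0)=o(\varrho_\ell)$, which contradicts \eqref{E:lap}.

\emph{Step 2. Edges from the previous level.}
Let $v,v'$ be distinct equivalent vertices. For each class $E$ of edges going up one level, let $m_E$ be the number of shortest paths from $o$ to $v$ which use an edge of $E$, minus the same number for $v'$. The terms of order $\lambda^{-1}$ in \eqref{E:lap} give
\begin{equation}\label{E:path}
\sum_Em_E\int_0^1f'(u_E)\,dx\equiv\text{const}.
\end{equation}
We claim that all $m_E$ vanish. If not, let $\ell$ be the lowest level at which a class with $m_E\ne0$ starts. For each class $C$ of level $\ell$ we have $\sum_{E\text{ from }C}m_E=0$. Indeed, this sum equals $\sum_{E\text{ into }C}m_E$ if $\ell>0$, and the difference of the total numbers of shortest paths if $\ell=0$. Put $M_C=\sum_{E\text{ from }C}m_Ea_E$, where $a_E$ is taken relative to one of these edges, denoted $u_1$.

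Apply $\partial_h$ to \eqref{E:path} and transform. Higher levels contribute $O(\varrho_{\ell+1})$. At the class $C$ the integrand is
\[
z_1\sum_Em_E\big(f''(u_E)-f''(u_1)\big)+\sum_Em_Ef''(u_E)(z_E-z_1).
\]
By Lemma \ref{L:lap} and \eqref{E:diff}, it contributes $\lambda^{-2}\varrho_\ell\big(N_Cf'''(d^C)M_C+o(1)\big)$, evaluated at time $s$. This proves the case $n=0$ of
\[
\sum_CN_C^{n+1}f^{(n+3)}(d^C)\,M_C\equiv0 .
\]
Applying $\partial_h$ to the case $n$ and transforming gives the case $n+1$, since $\widehat{|\partial_hM_C|}=o(\varrho_\ell)$. Summing the Taylor series, we obtain $\sum_CN_CM_C\,f'''(d^C+N_Cy)=0$ for all $y\in\RR$. By Lemma \ref{L:ind}, every $M_C$ vanishes on $\mathcal O$, and so $M_C\equiv0$. Step 1 now contradicts the choice of $\ell$.

If $E$ goes from a class $C$ to the class of $v$, then $m_E/N_C$ is the number of edges of $E$ ending at $v$ minus the number ending at $v'$. So these two numbers are equal.

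\emph{Step 3. The remaining edges.}
Both $v$ and $v'$ are silent. We subtract their vertex equations. By Step 2 only outgoing edges remain:
\[
\sum_jm_j\,u_j'(\cdot,0)+(b_v-b_{v'})\,d+g^v-g^{v'}\equiv0 .
\]
Here $m_j$ is the number of edges of the $j$-th outgoing class starting at $v$, minus the number starting at $v'$. The delay kernel is common, so $\partial_h(g^v-g^{v'})=0$ on $I$.

Apply $\partial_h$ and transform, with $\ell$ now the level of $v$. By \eqref{E:dn}, the terms of order $\lambda\varrho_\ell$ give $\sum m_j=0$, so the first sum equals $\sum m_ja_j$. By \eqref{E:da}, the terms of order $\varrho_\ell$ give $b_v=b_{v'}$. The terms of order $\lambda^{-2}\varrho_\ell$ then give $f''(d)\sum m_ja_j\equiv0$, and hence $\sum m_ja_j\equiv0$. By Step 1, all $m_j$ vanish.

Thus equally many edges of each class start at $v$ and at $v'$. The class of an edge determines the class of its end point, so the partition is equitable.
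\end{proof}

\section{The adjoint problem}\label{S:5}

The adjoint of the linearisation of \eqref{E:sys} is
\begin{equation}\label{E:adj}
-\partial_t\phi=A\phi+\big(f'(u)\phi,\ (b_v\phi^v+g_*^v)_v\big),\qquad g^v_*(t):=\int_{-r}^0\phi^v(t-\theta)\,\mu_v(d\theta),
\end{equation}
where the $\phi^v$ are the vertex components of $\phi$. The next statement concerns a single path, so it does not matter that $\phi$ anticipates the noise.

\begin{Proposition}\label{P:uc}
Let $W\in\Omega$ be such that, on every subinterval of $(0,T)$, no $d^v$ is Gevrey of order $\nu$ and no two of the $d^v$ coincide. Let $\phi\in L^2(0,\infty;\XX)$ solve \eqref{E:adj} weakly on $(0,T')$, where $T'\le T$. If $\phi^v=0$ on $(0,\infty)$ for all $v\in S$, then $\phi=0$ on $(0,T')$.
\end{Proposition}
\begin{proof}
At noisy vertices $g_*^v=0$. At silent vertices, $g^v$ and $g_*^v$ are convolutions with a Gevrey kernel, so they are Gevrey of order $\nu$. By parabolic regularity, $\phi$ is a classical solution on $(0,T')$. Suppose that $\phi(t)\ne0$ for all $t$ in a compact interval $J\subset(0,T')$.

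\emph{Step 1. The support and its boundary conditions.}
After shrinking $J$ finitely many times, each $\phi_e$ vanishes either on all of $J$ or on no subinterval. We may also assume that each $\phi^v$ and each $g_*^v$ vanishes either everywhere or nowhere on $J$.

Let $\Gamma$ be the union of the edges on which $\phi$ does not vanish. Let $\partial\Gamma$ be the set of vertices of $\Gamma$ with $\phi^v=0$. Every other vertex of $\Gamma$ is silent and has all its edges in $\Gamma$. Since $\GG$ is connected and $S\neq\emptyset$, the set $\partial\Gamma$ is non-empty.

At $v\in\partial\Gamma$ we use the notation of Sec.~\ref{S:3} for the edges of $\Gamma$ starting at $v$. The vertex equation reads $\sum_jp_j+g_*^v=0$. None of the following functions vanishes on a subinterval:
\begin{itemize}
\item $p_1$, by (UC);
\item $f''(d^v)$ and $f'''(d^v)$, since $d^v$ is nowhere locally constant;
\item $a_i-a_j$ for $i\ne j$, since by (UC) the two distinct end points of these edges would carry the same values.
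\end{itemize}
So we may assume that these functions have no zeros in $J$.

If $g^v_*\ne0$, put $F^v:=\sum_jp_j+g_*^v$. If $g_*^v=0$, then $q\ge2$ and $F_0=0$, for the weights $m_j=p_j/p_1$. By Vandermonde's determinant, $F_0,\dots,F_{q-1}$ have no common zero. After shrinking $J$ again, there is thus an $n$ such that $F_n$ vanishes on $J$ and $F_{n+1}$ has no zero in $J$. In this case put $F^v:=F_n$.

In both cases $F^v=0$ on $J$. Let $t_0$ be the midpoint of $J$. The constant $c_v$ which multiplies the Fourier multiplier in Proposition \ref{P:br} is then non-zero.

\emph{Step 2. A family of solutions on $\Gamma$.}
Let $\chi$ be supported in the interior of $J$. We take parameters $\xi=(\eps,\eta,\vartheta,\vartheta_*)$, where $\eta\in E_\delta^{\partial\Gamma}$ and $\vartheta,\vartheta_*\in C^2(J)^\VV$. On $J\times\Gamma$ we solve \eqref{E:sys} forwards and then \eqref{E:adj} backwards, with the following changes:
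\begin{itemize}
\item the right-hand sides of the differential equations are multiplied by $\gamma$;
\item at $v\in\partial\Gamma$, the vertex equations are replaced by the Dirichlet data $d^v+\eta^v$ and $0$, respectively;
\item at the other vertices, the delay terms are replaced by the given functions $g^v+\vartheta^v$ and $g_*^v+\vartheta_*^v$.
\end{itemize}
The initial value is that of $u$ and the terminal value is that of $\phi$. Call the solution $(U,\Psi)$. At $\xi=0$ it is $(u,\phi)$.

To see that this is a family, extend $d^v$ from a neighbourhood of $J$ to a compactly supported H\"older function. On the edges at $v\in\partial\Gamma$, subtract $\psi(x)\PP_\eps^+[d^v+\eta^v]$ from $U$, where $\psi$ is a cut-off equal to $1$ near $0$ and supported in $[0,\frac12)$. This term is a family in $\HH$ by \eqref{E:P}.

The remainder solves a Duhamel equation with a bounded source and propagator $\exp((\tau_\eps(t)-\tau_\eps(s))A_\Gamma)$. Here $A_\Gamma$ is the self-adjoint realisation of $A$ on $\Gamma$ with Dirichlet conditions on $\partial\Gamma$. The linearisation of this equation is of Volterra type, hence invertible. By the holomorphic implicit function theorem, the remainder is a family in $C(J;H^1(\Gamma))$. It is then a family in $C^{1/4}_tH^1_x\subset\HH$ near $t_0$. The same argument, without subtraction, applies to $\Psi$.

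The construction also shows that the derivatives of $U$ and $\Psi$ in a direction $\eta$ are uniformly $O(\|\eta\|_\infty)$. We evaluate $F^v$ on this family, using $g_*^v+\vartheta^v_*$ in place of $g_*^v$ in the first case.

\emph{Step 3. The boundary conditions determine $\eta$.}
Every sequence of unit vectors in $E_{\delta_i}^{\partial\Gamma}$ with $\delta_i\to0$ concentrates at each $v\in\partial\Gamma$. Let $L_\delta^v$ be given by Lemma \ref{L:inv}, and consider the holomorphic map
\[
\xi\mapsto\big(c_v^{-1}L_\delta^v\,\partial_tF^v(\xi)\big)_{v\in\partial\Gamma}\in E_\delta^{\partial\Gamma}.
\]
It vanishes at $0$. Its $\eta$-derivative at $0$ does not depend on $\chi$. By Proposition \ref{P:br} and Lemma \ref{L:inv}, this derivative differs from the identity by $o(1)$ as $\delta\to0$.

Fix $\delta$ for which it is invertible, and then fix $\chi$ supported in $I_\delta$ with $\chi(t_0)=1$. By the implicit function theorem there is a holomorphic map $\Theta$ such that, for small $\xi$,
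\[
F^v(\xi)=0\ \text{ for all }v\in\partial\Gamma\quad\Longrightarrow\quad\eta=\Theta(\eps,\vartheta,\vartheta_*).
\]

\emph{Step 4. Conclusion.}
For small real $\eps$, the pair $(u\circ\tau_\eps,\phi\circ\tau_\eps)$ is the member of the family with
\[
\eta^v_\eps=d^v\circ\tau_\eps-d^v,\qquad\vartheta^v_\eps=g^v\circ\tau_\eps-g^v,\qquad\vartheta^v_{*\eps}=g^v_*\circ\tau_\eps-g_*^v,
\]
where $\vartheta^v_\eps$ is taken to be zero at noisy vertices. These parameters tend to $0$ with $\eps$, because $d^v\in C^{1/3}$. The identities $F^v=0$ are preserved by a change of time. Hence, for $v\in\partial\Gamma$,
\[
d^v(t_0+\eps)=d^v(t_0)+\Theta^v(\eps,\vartheta_\eps,\vartheta_{*\eps})(t_0).
\]
Since $\partial_\eps^n(g\circ\tau_\eps)=\chi^n\,g^{(n)}\circ\tau_\eps$, the curves $\eps\mapsto\vartheta_\eps,\vartheta_{*\eps}$ are Gevrey of order $\nu$ with values in $C^2(J)^\VV$. By Fa\`a di Bruno's formula, composition with a holomorphic map preserves this property. So $d^v$ is Gevrey of order $\nu$ near $t_0$, contrary to the hypothesis.
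\end{proof}

Let $\JJ_T$ be the derivative of $\bX(T)$ with respect to $\bx$. Let $\DD_T$ be its Malliavin derivative, that is, its derivative with respect to $W$ restricted to the Cameron--Martin space. We can now prove the criterion.

\begin{Theorem}\label{T:main}
Under Assumptions \ref{A:1}, the following are equivalent.
\begin{description}
\item[(a)] The network is rigid.
\item[(b)] For every $\bx\in\EE$ and $T>0$, the Malliavin derivative of $u(T)$ almost surely has dense range in $C(\GG)$.
\item[(c)] For every $\bx\in\EE$, $T>0$ and all distinct points $x_1,\dots,x_n\in\GG$, the law of $(u(T,x_1),\dots,u(T,x_n))$ has a density.
\end{description}
If they hold and $T>2r$, then for every $\bx\in\EE$, almost surely,
\begin{equation}\label{E:range}
\operatorname{Ran}\JJ_T\subset\overline{\operatorname{Ran}\DD_T}\quad\text{in }\EE .
\end{equation}
\end{Theorem}
\begin{proof}
Assume (a). By Propositions \ref{P:gev} and \ref{P:sync}, almost every $W$ satisfies the hypothesis of Proposition \ref{P:uc}. Fix such a path, and let $\Lambda\in\EE^*$ annihilate $\operatorname{Ran}\DD_T$.

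For $k\in L^2(0,T;\XX)$, let $\mathbf Y^k\in\EE$ be the state at time $T$ of the linearised system with source $k$ and zero initial state. There is $\phi\in L^2(0,T;\XX)$, which we extend by zero, such that
\[
\Lambda\mathbf Y^k=\int_0^T\langle\phi,k\rangle\,dt\qquad\text{for all }k .
\]
Sources supported at the noisy vertices give $\phi^v=0$ for $v\in S$.

Let $T'=T$ if $\Lambda$ depends only on the component in $C(\GG)$, and let $T'=T-r$ otherwise. Take the source $k$ whose response is a given function in $C_c^\infty((0,T');D(A))$. Then $\Lambda\mathbf Y^k=0$, so $\phi$ solves \eqref{E:adj} weakly on $(0,T')$. By Proposition \ref{P:uc}, $\phi=0$ on $(0,T')$.

In the first case $\Lambda$ annihilates every $\mathbf Y^k$. The first components of these states include $D(A)$, which is dense in $C(\GG)$. So $\Lambda=0$, and (b) follows.

In the second case let $T>2r$. Multiply a solution of the homogeneous linearised system by a function of time that vanishes for $t\le0$ and equals $1$ shortly afterwards. The product is the response to a source supported in $[0,T-r)$, and it has the same state at time $T$. So $\Lambda\JJ_T=0$, which proves \eqref{E:range}.

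If (b) holds, the Malliavin matrix of the vector in (c) is almost surely invertible. Then (c) follows from the Bouleau--Hirsch criterion, see \cite[Sec.~2.1]{Nua}.

Finally, suppose that there is a non-trivial equitable partition. Consider the elements of $\XX$ whose vertex components are constant on classes, and for which $u_e$ depends only on the ordered pair of classes of the end points of $e$. This subspace is invariant under the resolvent of $A$. Indeed, the vertex values of $(\lambda^2-A)^{-1}k$ solve a linear system whose matrix is a combination of the identity, degree and adjacency matrices, and whose right-hand side is constant on classes. The other terms of the mild equation preserve the subspace too. So for $\bx=0$, two vertices of the same class have equal values at all times, and (c) fails.
\end{proof}

\section{Application to exponential mixing}\label{S:6}

Let $(P_t)$ be the Markov semigroup of $\bX$ on $\EE$. It is Feller by Proposition \ref{P:wp}. We add a condition which concerns only the behaviour of the system at infinity.

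\begin{Assumptions}\label{A:2}
The linear system obtained from \eqref{E:sys} by setting $f_0=0$ and $W=0$ is exponentially stable in $\EE$.
\end{Assumptions}

\begin{Remark}
This holds if $\kappa>0$ and $b_v+|\mu_v|([-r,0])<\deg(v)\sqrt\kappa\tanh(\sqrt\kappa/2)$ for all $v$. To see it, compare with $e^{-\eps t}\cosh(\sqrt{\kappa-\eps}\,(x-\frac12))$ on every edge. Thus delay terms of any size and sign are allowed when $\kappa$ is large. The size of $f_0$ is not restricted.
\end{Remark}

For a function $\rho$ on $\EE\times\EE$, we also write $\rho$ for the corresponding optimal transport cost between probability measures. We use the weak Harris theorem of Hairer, Mattingly and Scheutzow \cite[Th.~4.8]{HMS} in the following form.

\begin{Theorem}[\cite{HMS}]\label{T:HMS}
Let $V\geq0$ be continuous, with $P_tV\le C_Ve^{-ct}V+K_V$ for some $c>0$. Let $\rho\le1$ be a continuous metric, and let $C_Ve^{-ct_*}\le\frac18$. Suppose that there is $\alpha<1$ such that $\rho(P_{t_*}(\bx,\cdot),P_{t_*}(\by,\cdot))$ is at most $\alpha\rho(\bx,\by)$ whenever $\rho(\bx,\by)<1$, and at most $\alpha$ whenever $V(\bx),V(\by)\le4K_V$. Then there is at most one invariant probability measure. Moreover, for some $t>0$, $P_t$ halves the transport cost associated with $\big(\rho(\bx,\by)(1+V(\bx)+V(\by))\big)^{1/2}$.
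\end{Theorem}

\begin{Theorem}\label{T:mix}
Suppose that the network is rigid and that Assumptions \ref{A:1} and \ref{A:2} are satisfied. Then $(P_t)$ has a unique invariant probability measure $\mu_\infty$. There are $C,c,p>0$ such that
\[
\Big|P_t\varphi(\bx)-\int\varphi\,d\mu_\infty\Big|\le Ce^{-ct}\,(1+\|\bx\|^p)\,\big(\|\varphi\|_\infty+\operatorname{Lip}\varphi\big)
\]
for all $t\ge0$, all $\bx\in\EE$ and all bounded Lipschitz functions $\varphi$.
\end{Theorem}
\begin{proof}
\emph{Step 1. Moments.}
Split the forcing by $f_0(u)$ and by the noise into unit time intervals. Since $f_0$ is bounded, Assumptions \ref{A:2} give
\[
\|\bX(t)\|\le Me^{-\omega t}\|\bx\|+R_t,
\]
where $\omega>0$, $R_t$ does not depend on $\bx$, and all moments of $R_t$ are bounded in $t$. Fix $T>2r$ with $Me^{-\omega T}\le\frac12$. Let $L_1\ge1$ be a deterministic bound for $\|\JJ_T\|$. Choose $p\geq 2$ with $L_1^22^{-p}\le\frac18$, and put $V=1+\|\cdot\|^p$. Then $V$ satisfies the first hypothesis of Theorem \ref{T:HMS}.

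By the H\"older bounds of Proposition \ref{P:wp}, the laws of $\bX(T)$ are tight for bounded $\bx$. So the Krylov--Bogoliubov argument gives an invariant measure $\mu_\infty$ with $\int V\,d\mu_\infty<\infty$.

\emph{Step 2. A gradient bound.}
Let $\varphi$ be bounded and $C^1$, with $\|D\varphi\|\le V$. We claim that
\begin{equation}\label{E:grad}
\|DP_{2T}\varphi\|\le\tfrac14V+C\|\varphi\|_\infty .
\end{equation}
Outside a large ball this follows from $\|DP_{2T}\varphi\|\le L_1^2P_{2T}V\le\frac14V$. Inside the ball we write $DP_{2T}\varphi(\bx)=\mathbb E[DP_T\varphi(\bX(T))\JJ_T]$. By tightness and the moment bounds, there is a compact set $\mathcal K$ such that the event $\bX(T)\notin\mathcal K$ contributes at most $\frac18$. It therefore suffices to show that, for every $\eps>0$,
\begin{equation}\label{E:K}
\|DP_T\varphi\|\le\eps\,(P_TV^2)^{1/2}+C_\eps\|\varphi\|_\infty\quad\text{on }\mathcal K .
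\end{equation}

Fix an initial state in $\mathcal K$. By maximal regularity, $\JJ_T$ is bounded into the Hilbert space $\EE\cap(H^1(\GG)\times H^1(-r,0)^\VV)$, which embeds compactly in $\EE$. Composing with orthogonal projections, we see that $\JJ_T$ is a norm limit of finite-rank operators with values in $\operatorname{Ran}\JJ_T$. By \eqref{E:range}, for almost every $W$ there is thus a finite-rank operator $h$ from $\EE$ to the Cameron--Martin space with $\|\JJ_T-\DD_Th\|<\eps/2$.

The operators $\JJ_T$ and $\DD_T$ are uniformly bounded and norm-continuous in $(\bx,W)$, and $\Omega$ is separable. So finitely many such operators $h_i$ suffice outside an event of arbitrarily small probability. Approximating indicator functions in $L^2$, we find smooth cylindrical functions $\psi_i(W)$, bounded together with their derivatives, such that
\[
\mathbb E\Big\|\JJ_T-\sum_i\psi_i\,\DD_Th_i\Big\|^2<\eps^2 .
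\]
This persists for nearby initial states. For a unit vector $\by\in\EE$, Gaussian integration by parts gives
\[
\big|\mathbb E[\psi_i\,D\varphi(\bX(T))\,\DD_Th_i\by]\big|=\Big|\mathbb E\Big[\varphi(\bX(T))\Big(\psi_i\int_0^T\partial_t(h_i\by)\,dW-\partial_{h_i\by}\psi_i\Big)\Big]\Big|\le C_i\|\varphi\|_\infty .
\]
A finite covering of $\mathcal K$ now proves \eqref{E:K}.

\emph{Step 3. Contraction.}
Let $\rho(\bx,\by)=1\wedge\delta^{-1}\inf\int V\,ds$, where the infimum is over curves joining $\bx$ to $\by$ and $ds$ is arc length. Let $\varphi$ be $1$-Lipschitz for $\rho$. After adding a constant, $|\varphi|\le\frac12$, and the local Lipschitz constant of $\varphi$ is at most $V/\delta$.

Compose $\varphi$ with piecewise linear interpolation, which does not increase the norm of $\EE$, and mollify in finite dimensions. This gives smooth pointwise approximations which satisfy the same bounds up to a factor tending to $1$. We apply \eqref{E:grad} to them and use Kantorovich duality. For small $\delta\le1$ we obtain
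\[
\rho(P_{2T}(\bx,\cdot),P_{2T}(\by,\cdot))\le\tfrac12\rho(\bx,\by)\qquad\text{whenever }\rho(\bx,\by)<1 .
\]
In particular $P_{2T}$ does not expand $\rho$, so the same bound holds at every positive multiple of $2T$.

\emph{Step 4. Bringing solutions together.}
For $a\ge0$ consider the form
\[
\int_\GG\big(|y'|^2+(\kappa+a)y^2\big)dx+\sum_v\Big(a-b_v-\int e^{a\theta}\mu_v(d\theta)\Big)y(v)^2 .
\]
Its lowest eigenvalue is continuous in $a$ and positive for large $a$. It never vanishes, since otherwise the linear system would have a solution $e^{at}y$. So the form is positive definite at $a=0$. By the maximum principle, the equilibrium $\bar u$ of the linear system with a unit source at a vertex $o\in S$ is then strictly positive on $\GG$.

Take the path with $W^o(t)=mt/\sigma_o$ and all other components zero. There are $t_1$ and $C$, independent of $m>0$, such that every solution starting in $\{V\le4K_V\}$ satisfies $u(t)\ge\frac m2\min\bar u-C$ for $t\ge t_1$. Choose $m$ so large that $|f_0'|$ is very small above this value. The difference of two such solutions then solves a small perturbation of the stable linear system, and so it decays exponentially. The solutions themselves remain bounded.

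At a large multiple $t_*$ of $2T$, any two of these solutions are therefore within $\rho$-distance $\frac14$. By Lipschitz dependence on $W$, they are within distance $\frac12$ for all paths in a fixed neighbourhood of the chosen one. This neighbourhood has positive probability. Driving two solutions by the same noise thus gives the last hypothesis of Theorem \ref{T:HMS}.

The claim follows from that theorem, the moment bounds and the inequality $1\wedge\|\bx-\by\|\le\rho(\bx,\by)$.
\end{proof}

\begin{Example}[A bistable reaction on a network with cycles]
Let $f(y)=-\kappa y+\beta\tanh y$, where $\kappa>0$ is large enough for Assumptions \ref{A:2} and $\beta>\kappa+4\pi^2$. Suppose that $\GG$ contains a cycle. The function equal to $\sin2\pi x$ along the oriented cycle, and to zero elsewhere, is an unstable mode of the linearisation at $u=0$. In the linearised equation, the component along this mode is deterministic for every choice of $S$.

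Nevertheless, the non-linear equation has densities and is exponentially mixing, for arbitrarily small $\sigma_v>0$, in each of the following cases.
\begin{description}
\item[(i)] All vertices are noisy, as in the example of \cite{CDP}. The graph and the delay measures are then arbitrary.
\item[(ii)] The vertices are determined by their distances to the points of $S$. For instance, $\GG$ is a rectangular grid and $S$ consists of the two ends of one side.
\item[(iii)] $S$ is any single vertex and the $b_v$ are pairwise distinct.
\item[(iv)] $S$ is any single vertex, the $b_v$ are arbitrary, and colour refinement distinguishes all vertices of the uncoloured graph. By the theorem of Babai, Erd\H os and Selkow \cite{BES}, the proportion of graphs on $n$ labelled vertices which are connected and have this property tends to $1$.
\end{description}
\end{Example}

\end{document}
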